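\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[left=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mbR}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\textbf{\Large A SHORT PROOF OF THE VARIATIONAL\\[2mm]
CHARACTERIZATION OF R\'{E}NYI DIVERGENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.4in}

\noindent \textbf{\large ABSTRACT:}
Anantharam, and for positive orders van Erven and Harremo\"{e}s, have expressed the
R\'{e}nyi divergence as the extremum of a linear combination of two relative entropies.
We give a short proof of this formula for any two probability distributions on a
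measurable space and any real order other than $0$ and $1$, the extremum being over
distributions for which the combination is defined. One bound is Jensen's inequality.
The other comes from the definition of the Lebesgue integral, or, for orders between
$0$ and $1$, from a single substitution. No convergence or semicontinuity theorem is invoked.

We also reprove Anantharam's formula for the R\'{e}nyi divergence rate between two
stationary finite state Markov chains, not necessarily irreducible, for the same orders.
Two uses of Jensen's inequality and a convergent subsequence take the place of
Perron--Frobenius theory.

\medskip

\noindent \textbf{Key words:} Jensen's inequality; Markov chains; Relative entropy;
R\'{e}nyi divergence.

\section{Introduction} \label{sec:Intro}

Relative entropy and the R\'{e}nyi divergences are among the standard ways of comparing
two probability distributions. A variational formula links them: the R\'{e}nyi divergence
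of $\nu$ from $\theta$ is found by choosing a third distribution $\mu$ to optimize a weighted
combination of its relative entropies with respect to $\nu$ and $\theta$. This article
is about the proof of that formula. Throughout, the order $\alpha$ is a real number different
from $0$ and $1$.

Our starting point is the paper of Anantharam \cite{An}, whose main theorem is the formula for
all such orders and all pairs of distributions on a measurable space. For positive orders
it was obtained on finite sets by Shayevitz \cite[Thm.~1]{Sha}, and on general spaces by
van Erven and Harremo\"{e}s \cite[Thm.~30]{EH}; see also \cite[Lem.~2.1]{EGI}. The algebraic
identity behind it is given by Sason \cite[Lem.~4]{Sason} for mutually absolutely continuous
distributions, and by Balsubramani \cite[Thm.~2.1]{Bal} for several distributions under finiteness
assumptions. That identity settles the matter when everything in it is finite. Much of the work in
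\cite{An} and \cite{EH} goes into the remaining situations.

We avoid this work by using, in place of the identity, a one-sided estimate that holds
for every integrable minorant of the R\'{e}nyi integrand. The theorems are not new, and the
tools are classical. The contribution is a shorter argument with fewer cases.

Notation is fixed in Section \ref{sec:Setup}. The formula is stated as Theorem \ref{thm:Main} in
Section \ref{sec:Statement}, earlier proofs are compared with ours in Section \ref{sec:Discussion},
and the whole proof is in Section \ref{sec:Proof}.

The rest of the article treats stationary finite state Markov chains. After the definitions in
Section \ref{sec:Markov}, the formula of \cite{An} for divergence rates is stated as
Theorem \ref{thm:Markov} in Section \ref{sec:MarkovStatement} and proved in
Section \ref{sec:MarkovProof}. Section \ref{sec:Conclusions} has some closing comments.
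We do not revisit the applications in \cite{An}, namely the formula of Atar, Chowdhary and
Dupuis \cite{ACD} and its Markov analog.

\section{Setup} \label{sec:Setup}

We keep the notation and normalization of \cite{An}. Write $\mP(S)$ for the probability
measures on a measurable space $(S,\mF)$, and $\preceq$ for absolute continuity.
Logarithms are natural, with $\log 0 = -\infty$ and $\log \infty = \infty$, and
$\inf \emptyset = \infty$. Relative entropy takes values in $[0,\infty]$ and is given by
\[
D(\mu \| \nu) := \int_S \log \frac{d\mu}{d\nu} \, d\mu \quad \mbox{if } \mu \preceq \nu,
\qquad D(\mu \| \nu) := \infty \quad \mbox{otherwise.}
\]

Given $\nu, \theta \in \mP(S)$, let $\nu'$ and $\theta'$ be their densities with respect to a
common dominating measure, such as $(\nu+\theta)/2$. For $\alpha > 0$, $\alpha \neq 1$,
the R\'{e}nyi divergence is
\begin{equation} \label{eq:Renyi}
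R_\alpha(\nu \| \theta) := \begin{cases}
\infty & \mbox{if $\alpha > 1$ and $\nu \npreceq \theta$,}\\
\frac{1}{\alpha(\alpha-1)} \log \int_{\{\nu'\theta' > 0\}} (\nu'/\theta')^\alpha \, d\theta
& \mbox{otherwise.}
\end{cases}
\end{equation}
For $\alpha < 0$ one sets $R_\alpha(\nu \| \theta) := R_{1-\alpha}(\theta \| \nu)$.

A \emph{simple} function is a measurable function with finitely many values, all real.
The integral of a measurable $f : S \to [0,\infty]$ is, by definition,
\begin{equation} \label{eq:Lebesgue}
\int_S f \, d\nu = \sup \left\{ \int_S w \, d\nu ~:~ w \mbox{ simple},~ 0 \le w \le f \right\}.
\end{equation}

\section{Statement of the characterization in the i.i.d.\ case} \label{sec:Statement}

The following is Theorem 1 of \cite{An}.

\begin{thm} \label{thm:Main}
Fix $\alpha \in \mbR \setminus \{0,1\}$ and $\nu, \theta \in \mP(S)$. Put
\[
F(\mu) := \frac{1}{\alpha} D(\mu \| \theta) - \frac{1}{\alpha-1} D(\mu \| \nu),
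\]
where $\mu$ ranges over the elements of $\mP(S)$ for which this is not of the form
$\infty - \infty$. Then
\begin{align}
R_\alpha(\nu \| \theta) &= \sup_{\mu \preceq \nu} F(\mu) && \mbox{if } \alpha > 1,
\label{eq:Big}\\
R_\alpha(\nu \| \theta) &= \inf_{\mu \preceq \nu,~ \mu \preceq \theta} F(\mu)
&& \mbox{if } 0 < \alpha < 1, \label{eq:Small}\\
R_\alpha(\nu \| \theta) &= \sup_{\mu \preceq \theta} F(\mu) && \mbox{if } \alpha < 0.
\label{eq:Neg}
\end{align}
The infimum in \eqref{eq:Small} is attained unless it is over the empty set.
\hfill $\Box$
\end{thm}

\begin{rem} \label{rem:Convention}
The form $\infty - \infty$ cannot arise in \eqref{eq:Small}. It can in \eqref{eq:Big} and
\eqref{eq:Neg}, even when $\nu = \theta$, so some convention is needed. Leaving out such $\mu$
amounts to the convention of \cite[Thm.~30]{EH}. The proof in \cite{An} instead merges the two
relative entropies into one integral. Our proof covers that reading too;
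see Remark \ref{rem:Merged}.
\end{rem}

\section{Discussion} \label{sec:Discussion}

Suppose that $(\nu')^\alpha (\theta')^{1-\alpha}$ has integral $Z \in (0,\infty)$, and let $\omega$
be the distribution obtained by normalizing it. The identity mentioned in the introduction is
\begin{equation} \label{eq:Tilt}
(\alpha-1) D(\mu \| \theta) - \alpha D(\mu \| \nu) = \log Z - D(\mu \| \omega),
\end{equation}
valid when its terms are finite, and it suggests taking $\mu = \omega$. For $\alpha > 1$ this
can fail in three ways:
\begin{enumerate}
\item[(a)] $\nu \npreceq \theta$;
\item[(b)] $\nu \preceq \theta$ but $Z = \infty$, so that there is no $\omega$;
\item[(c)] $\omega$ exists but $D(\omega \| \nu) = \infty$, so that $F(\omega)$ is undefined.
\end{enumerate}
For example, $\nu(k) \propto k^{-2} e^{-k}$ and $\theta(k) \propto k^{-2} e^{-2k}$ on the positive
integers fall under (b) when $\alpha = 3$ and under (c) when $\alpha = 2$.

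Van Erven and Harremo\"{e}s use \eqref{eq:Tilt} where it applies and treat (a) separately. For (b)
and (c) they condition $\nu$ on a bound for the likelihood ratio, apply the case already proved, and
remove the conditioning by lower semicontinuity of R\'{e}nyi divergence. Anantharam also treats (a)
separately. He then truncates the density of $\omega$, evaluates $F$ exactly at each truncation,
and passes to the limit. The opposite bound comes from Jensen's inequality. The range
$0 < \alpha < 1$ receives its own evaluation and its own Jensen argument, together with
H\"{o}lder's inequality.

In the proof below, the left side of \eqref{eq:Tilt} is the $\mu$-average of $\log (f/m)$, where
$m = d\mu/d\nu$ and $f$ is a fixed function with values in $[0,\infty]$. If $m$ is proportional to
\emph{any} minorant of $f$, then $f/m$ is pointwise at least the integral of that minorant, and so
there is nothing to evaluate. By \eqref{eq:Lebesgue} simple minorants suffice, and they make
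$D(\mu \| \nu)$ finite automatically. Thus we never ask which of (a), (b), (c) holds.
The same two estimates also serve on both sides of $\alpha = 1$.

The Jensen step is the one in \cite{An}. Writing the R\'{e}nyi integral as an integral against $\nu$
is noted in \cite[Sec.~II-A]{EH}. The general plan, Jensen's inequality matched by a tilted
distribution, with bounded approximation where necessary, is that of the classical Gibbs
variational formula; see \cite{DE}. We do not use that formula or any result of these works.

\section{Proof of Theorem \ref{thm:Main}} \label{sec:Proof}

Replacing $(\alpha,\nu,\theta)$ by $(1-\alpha,\theta,\nu)$ preserves $F$ and turns
\eqref{eq:Neg} into \eqref{eq:Big}. So let $\alpha > 0$.

The ratio $r := \theta'/\nu'$ is finite $\nu$-a.s., and $\int r \, d\nu \le 1$. A distribution
$\mu \preceq \nu$ satisfies $\mu \preceq \theta$ exactly when $\mu(r=0) = 0$. Let
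$f := r^{1-\alpha}$, where $0^{1-\alpha}$ is $0$ for $\alpha < 1$ and $\infty$ for $\alpha > 1$.
Both lines of \eqref{eq:Renyi} then read
\[
\alpha(\alpha-1) R_\alpha(\nu \| \theta) = \log Z, \qquad Z := \int_S f \, d\nu.
\]
For $\mu \preceq \nu$ with density $m$ we have $D(\mu \| \nu) = \int \log m \, d\mu$ and
$D(\mu \| \theta) = \int \log (m/r) \, d\mu$. (If $\mu \npreceq \theta$, the last integral is indeed
$\infty$: the integrand is $\infty$ on $\{r = 0\}$, and its negative part is at most the
$\mu$-integrable function $r/m$.) Hence, whenever $F(\mu)$ is defined, Jensen's inequality gives
\begin{equation} \label{eq:Upper}
\alpha(\alpha-1) F(\mu) = \int_S \log \frac{f}{m} \, d\mu
\le \log \int_{\{m > 0\}} f \, d\nu \le \log Z.
\end{equation}
Conversely, let $0 \le w \le f$ with $c := \int w \, d\nu \in (0,\infty)$, and let $\mu_w$ have
density $m = w/c$. Then $f/m \ge c$ holds $\mu_w$-a.s. So, whenever $F(\mu_w)$ is defined, the equality
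in \eqref{eq:Upper} gives
\begin{equation} \label{eq:Lower}
\alpha(\alpha-1) F(\mu_w) \ge \log \int_S w \, d\nu.
\end{equation}

For $\alpha > 1$, where $f > 0$, take $w$ simple. Then $m$ is bounded, so
$D(\mu_w \| \nu) < \infty$ and $F(\mu_w)$ is defined. By \eqref{eq:Lebesgue}, the right side of
\eqref{eq:Lower} has supremum $\log Z$. This proves \eqref{eq:Big}.

For $0 < \alpha < 1$, $F$ is always defined, and $Z < \infty$ because $f \le 1 + r$. If $Z > 0$, take
$w = f$. Then $\mu_f(r=0) = 0$, so $\mu_f \preceq \theta$, and dividing \eqref{eq:Upper} and
\eqref{eq:Lower} by $\alpha(\alpha-1) < 0$ proves \eqref{eq:Small}, with $\mu_f$ a minimizer.
If $Z = 0$, then $r = 0$ $\nu$-a.s., the infimum is over the empty set, and both sides of
\eqref{eq:Small} are $\infty$.
\hfill $\Box$

\begin{rem} \label{rem:Merged}
Suppose that $F(\mu)$ is instead defined by the equality in \eqref{eq:Upper}, for all
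$\mu \preceq \nu$ for which that integral exists. This extends $F$, and the inequalities in
\eqref{eq:Upper} and \eqref{eq:Lower} hold as written. So the theorem is also proved under the
second reading in Remark \ref{rem:Convention}.
\end{rem}

\section{Divergence rates of stationary finite state Markov chains} \label{sec:Markov}

Now let $S = \{1,\ldots,d\}$. For a probability distribution $\pi$ on $S \times S$, write
$\pi(i,*)$ and $\pi(*,i)$ for its two marginals. Put $\pi(j|i) := \pi(i,j)/\pi(i,*)$, with
$\pi(j|i) := 0$ when $\pi(i,*) = 0$. The distributions whose two marginals agree form the set
$\mM(S \times S)$.

Each $\nu \in \mM(S \times S)$ determines a stationary Markov chain. Its first $n \ge 1$ steps
have the law
\[
\nu^{(n)}(x) := \nu(x_0,*) \prod_{k=1}^n \nu(x_k | x_{k-1}),
\qquad x = (x_0,\ldots,x_n) \in S^{n+1},
\]
under which every pair $(x_{k-1},x_k)$ has distribution $\nu$. For
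$\mu,\nu,\theta \in \mM(S \times S)$, the relative entropy rate is
\[
\bar D(\mu \| \nu) := \sum_{i,j} \mu(i,j) \log \frac{\mu(j|i)}{\nu(j|i)}
\quad \mbox{if } \mu \preceq \nu, \qquad \bar D(\mu \| \nu) := \infty \quad \mbox{otherwise,}
\]
and the R\'{e}nyi divergence rate, studied in \cite{RAC}, is
\begin{equation} \label{eq:Rate}
\bar R_\alpha(\nu \| \theta) := \lim_{n \to \infty} \frac{1}{n} R_\alpha(\nu^{(n)} \| \theta^{(n)}).
\end{equation}
Here and below, terms of probability zero are dropped from sums.

\section{Statement of the characterization in the Markov case} \label{sec:MarkovStatement}

The next result is Theorem 2 of \cite{An}, together with the existence of the rate.

\begin{thm} \label{thm:Markov}
Fix a finite set $S$, $\alpha \in \mbR \setminus \{0,1\}$ and $\nu,\theta \in \mM(S \times S)$.
With $\mu$ ranging over $\mM(S \times S)$, put
\[
\bar F(\mu) := \frac{1}{\alpha} \bar D(\mu \| \theta) - \frac{1}{\alpha-1} \bar D(\mu \| \nu),
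\]
which is defined whenever $\mu \preceq \nu$ or $\mu \preceq \theta$. Then the limit
\eqref{eq:Rate} exists, possibly equal to $\infty$, and
\[
\bar R_\alpha(\nu \| \theta) = \begin{cases}
\sup_{\mu \preceq \nu} \bar F(\mu) & \mbox{if } \alpha > 1,\\
\inf_{\mu \preceq \nu,~ \mu \preceq \theta} \bar F(\mu) & \mbox{if } 0 < \alpha < 1,\\
\sup_{\mu \preceq \theta} \bar F(\mu) & \mbox{if } \alpha < 0.
\end{cases}
\]
The extremum is attained, unless $0 < \alpha < 1$ and the infimum is over the empty set.
\hfill $\Box$
\end{thm}

In \cite{An} the rate is first identified with the growth rate of a nonnegative matrix. The states
are then split into irreducible classes, and an optimizer is built from the left and right
Perron--Frobenius eigenvectors of a dominant class. We obtain the limit, its value and an optimizer
together, by averaging the optimal law on paths over time. This averaging is borrowed from
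Misiurewicz's proof of the variational principle for topological pressure \cite{Mis}. The comparison
of a law on paths with the chain built from its pair frequencies is familiar from the method of
Markov types \cite{CCC}.

\section{Proof of Theorem \ref{thm:Markov}} \label{sec:MarkovProof}

By the same symmetry as before, let $\alpha > 0$. If $\alpha > 1$ and $\nu \npreceq \theta$, then
$\nu^{(n)} \npreceq \theta^{(n)}$ for all $n$, so the rate is $\infty = \bar F(\nu)$ and we are done.
Otherwise the extremum is over
\[
\mA := \{ \mu \in \mM(S \times S) : \mu(E) = 1 \}, \qquad
E := \{ (i,j) : \nu(i,j) \theta(i,j) > 0 \}.
\]
Let $a(i) := \nu(i,*)^\alpha \theta(i,*)^{1-\alpha}$ and
$b(i,j) := \nu(j|i)^\alpha \theta(j|i)^{1-\alpha}$, each taken to be $0$ when one of its bases is $0$.
By \eqref{eq:Renyi},
\[
\alpha(\alpha-1) R_\alpha(\nu^{(n)} \| \theta^{(n)}) = \log Z_n, \qquad
Z_n := \sum_{x \in S^{n+1}} W(x), \qquad W(x) := a(x_0) \prod_{k=1}^n b(x_{k-1},x_k).
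\]
For any probability distribution $\pi$ on $E$ put
\[
J(\pi) := \sum_{i,j} \pi(i,j) \log \frac{b(i,j)}{\pi(j|i)}.
\]
On $\mA$ we have $J = \alpha(\alpha-1) \bar F$. Also $J$ is continuous, being a linear function
plus the entropy of $\pi$ minus the entropy of its first marginal. We use Jensen's inequality in the form
\begin{equation} \label{eq:Jensen}
\sum_x P(x) \log \frac{V(x)}{P(x)} \le \log \sum_x V(x),
\end{equation}
where $V \ge 0$ is a function on $S^{n+1}$ and $P$ is a probability distribution carried by $\{V > 0\}$.

For $\mu \in \mA$, take $V = W$ and $P = \mu^{(n)}$. This gives
\begin{equation} \label{eq:MarkovLower}
\log Z_n \ge n J(\mu) + \sum_i \mu(i,*) \log \frac{a(i)}{\mu(i,*)},
\end{equation}
where the last sum is finite and does not depend on $n$.

When $Z_n > 0$, take instead
\[
P := \frac{W}{Z_n}, \qquad
\pi_n(i,j) := \frac{1}{n} \sum_{k=1}^n P(x_{k-1} = i,~ x_k = j), \qquad
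V(x) := \prod_{k=1}^n \pi_n(x_k | x_{k-1}).
\]
Then $\pi_n$ is carried by $E$, $V$ is positive wherever $P$ is, and $\sum_x V(x) \le d$.
The left side of \eqref{eq:Jensen} equals $\log Z_n - n J(\pi_n) - \sum_x P(x) \log a(x_0)$, so
\begin{equation} \label{eq:MarkovUpper}
\log Z_n \le n J(\pi_n) + \log \big( d \max_i a(i) \big).
\end{equation}
Moreover, by telescoping,
\begin{equation} \label{eq:Balance}
| \pi_n(i,*) - \pi_n(*,i) | = \frac{1}{n} \, | P(x_0 = i) - P(x_n = i) | \le \frac{1}{n}.
\end{equation}

Suppose that $Z_n > 0$ for infinitely many $n$. Among these, choose a subsequence along which
$\frac{1}{n} \log Z_n$ tends to its upper limit and $\pi_n$ converges, say to $\mu^*$. By
\eqref{eq:Balance}, $\mu^* \in \mA$. By \eqref{eq:MarkovUpper}, the continuity of $J$, and
\eqref{eq:MarkovLower},
\[
\limsup_{n \to \infty} \frac{1}{n} \log Z_n \le J(\mu^*) \le \sup_{\mu \in \mA} J(\mu)
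\le \liminf_{n \to \infty} \frac{1}{n} \log Z_n.
\]
All four quantities are therefore equal, and division by $\alpha(\alpha-1)$ gives every claim.

If instead $Z_n = 0$ for all large $n$, then $\mA$ is empty by \eqref{eq:MarkovLower}. This forces
$\alpha < 1$, since otherwise $\nu \in \mA$. The rate and the infimum are then both $\infty$.
\hfill $\Box$

\section{Concluding remarks} \label{sec:Conclusions}

The proof of Theorem \ref{thm:Main} shows slightly more than was stated. The supremum in
\eqref{eq:Big} is unchanged if $d\mu/d\nu$ is required to be simple, and likewise for $d\mu/d\theta$
in \eqref{eq:Neg}. With that requirement no convention about $\infty - \infty$ is needed.

The proof of Theorem \ref{thm:Markov} makes no use of the class structure of the chains. It does rely
on the finiteness of $S$, notably for the continuity of $J$ and for the convergent subsequence.
Carrying it over to general state spaces would call for semicontinuity and tightness hypotheses,
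which we have not pursued.

\begin{thebibliography}{99}

\bibitem{An}
V. Anantharam, ``A variational characterization of R\'{e}nyi divergences,'' arXiv:1701.07796, 2017.

\bibitem{ACD}
R. Atar, K. Chowdhary and P. Dupuis, ``Robust bounds on risk-sensitive functionals via R\'{e}nyi
divergence,'' \emph{SIAM/ASA Journal on Uncertainty Quantification}, Vol.~3, pp.~18--33, 2015.

\bibitem{Bal}
A. Balsubramani, ``Information from coincidences,'' arXiv:2606.25042, 2026.

\bibitem{CCC}
I. Csisz\'{a}r, T. M. Cover and B.-S. Choi, ``Conditional limit theorems under Markov conditioning,''
\emph{IEEE Transactions on Information Theory}, Vol.~33, pp.~788--801, 1987.

\bibitem{DE}
P. Dupuis and R. S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations},
Wiley, 1997.

\bibitem{EH}
T. van Erven and P. Harremo\"{e}s, ``R\'{e}nyi divergence and Kullback--Leibler divergence,''
\emph{IEEE Transactions on Information Theory}, Vol.~60, pp.~3797--3820, 2014; arXiv:1206.2459.

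\bibitem{EGI}
A. R. Esposito, M. Gastpar and I. Issa, ``Sibson $\alpha$-mutual information and its variational
representations,'' arXiv:2405.08352, 2024.

\bibitem{Mis}
M. Misiurewicz, ``A short proof of the variational principle for a $\mathbb{Z}_+^N$ action on a
compact space,'' \emph{Ast\'{e}risque}, Vol.~40, pp.~147--157, 1976.

\bibitem{RAC}
Z. Rached, F. Alajaji and L. L. Campbell, ``R\'{e}nyi's divergence and entropy rates for finite
alphabet Markov sources,'' \emph{IEEE Transactions on Information Theory}, Vol.~47,
pp.~1553--1561, 2001.

\bibitem{Sason}
I. Sason, ``On the R\'{e}nyi divergence, joint range of relative entropies, and a channel coding
theorem,'' \emph{IEEE Transactions on Information Theory}, Vol.~62, pp.~23--34, 2016; arXiv:1501.03616.

\bibitem{Sha}
O. Shayevitz, ``A note on a characterization of R\'{e}nyi measures and its relation to composite
hypothesis testing,'' arXiv:1012.4401, 2010.

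\end{thebibliography}

\end{document}
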